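\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\geo}{\text{\rm geo}}
\newcommand{\ggeo}{\text{\rm g-geo}}
\newcommand{\gexp}{\text{\rm g-exp}}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}

\begin{document}
\title{An elementary proof of Kella's theorem\\ on independence of time and cause}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider two independent real random variables, each of which is strictly smaller than the other with positive probability. Kella proved that their minimum is independent of which of them attain it if and only if the pair is, in distribution, a common strictly increasing transform of two exponential or of two geometric random variables. We give a short proof, for arbitrary distributions, based on conditioning on survival and on two inclusions between events. It needs no Stieltjes calculus and no decomposition into continuous and discrete parts. The same argument applies to $n$ independent variables, each attaining the minimum with probability strictly between zero and one.
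\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} Primary 62E10; Secondary 60E05.

\section{Introduction}

Two independent real random variables $X,Y$ compete to occur first. The {\em time} of the competition is $\min(X,Y)$, and its {\em cause} records whether this value is attained by $X$, by $Y$ or by both. Lack of memory makes time and cause independent for two exponential variables and for two geometric variables, and a strictly increasing change of the time scale preserves this. Kella \cite[Theorem~1]{k24} proved that there are no other examples with $P(X<Y)>0$ and $P(X>Y)>0$. This note gives a simpler proof of that theorem in its full generality.

For distributions with densities, the connection with proportional hazards goes back to Armitage \cite{a59} and Allen \cite{a63}; see also N\'adas \cite{n70}. Sethuraman \cite{s65} treated continuous distributions, and Kochar and Proschan \cite{kp91} considered dependent variables. Vila and Almeida \cite{va26} recently studied the question for general order statistics; their proportional hazards characterization assumes densities. The only proof we know of the full theorem is the one in \cite{k24}. It applies a change of variables formula for functions with jumps to three cumulative hazard functions, analyzes their jump parts and continuous parts separately, and then shows that the two parts cannot both be present.

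Our starting point is that the hypotheses are preserved, with the same probabilities for the causes, when we condition on both variables exceeding a given level. If ties have probability $r>0$, then the distribution function $F$ of the minimum satisfies $rF\le F^2$. It must therefore leave zero by a jump. We compute the two masses at this first point, condition on passing it, and repeat, which produces the geometric distributions directly. If ties have probability zero, then a one-sided estimate bounds each survival function by a power of $1-F$. The two bounds multiply to an identity, so both are equalities.

Section~\ref{setup} gives the proof and its multivariate version. Section~\ref{discussion} records what is borrowed from earlier work and comments on the hypotheses.

\section{Setup and main results}\label{setup}

All random variables are real valued. We write $x\wedge y=\min(x,y)$ and $\bar F_X(t)=P(X>t)$, so that $\bar F_X(-\infty)=1$, and we use `$\sim$' for equality in distribution. The exponential distribution with rate $\lambda>0$ is $\exp(\lambda)$. For $0<\alpha<1$, the geometric distribution $\geo(\alpha)$ has mass $\alpha(1-\alpha)^{k-1}$ at $k=1,2,\ldots$. The following terminology comes from \cite{k24}.

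\begin{Definition}
The pair $X,Y$ has independent time and cause if each of the events $\{X<Y\}$, $\{X=Y\}$, $\{X>Y\}$ is independent of $X\wedge Y$.
\end{Definition}

\begin{Definition}
Let $g:(0,\infty)\to\mathbb{R}$ be strictly increasing. The distribution of $g(V)$ is called $g$-exponential, and denoted $\gexp(\lambda)$, if $V\sim\exp(\lambda)$. It is called $g$-geometric, and denoted $\ggeo(\alpha)$, if $V\sim\geo(\alpha)$.
\end{Definition}

In the geometric case it suffices to specify $g(1)<g(2)<\cdots$, since such a sequence has a strictly increasing piecewise linear extension to $(0,\infty)$. By convention, $g(0)=-\infty$.

\begin{Theorem}[Kella]\label{thm:main}
Suppose that $X$ and $Y$ are independent, put
\[
p=P(X<Y),\qquad q=P(X>Y),\qquad r=P(X=Y),
\]
and assume $p,q>0$. The pair has independent time and cause if and only if there is a strictly increasing $g$ such that $X$ and $Y$ are both $g$-exponential or both $g$-geometric. The first alternative corresponds to $r=0$ and the second to $r>0$. In either case $X\wedge Y$ belongs to the same family.
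\end{Theorem}

\begin{proof}[\bf Proof:]
Let $V,W$ be independent, and both exponential or both geometric. Given $V\wedge W>s$, where $s\ge0$ is an integer in the geometric case, $(V-s,W-s)$ is distributed like $(V,W)$. This conditioning therefore does not change the probabilities of the three comparisons, so $V,W$ have independent time and cause. Moreover, $V\wedge W$ is again exponential or geometric, respectively, and $P(V=W)$ is positive exactly in the geometric case. A strictly increasing $g$ preserves comparisons and commutes with the minimum. This proves sufficiency and the last two assertions.

Conversely, assume that time and cause are independent, and let $Z=X\wedge Y$. For $s\in[-\infty,\infty)$ with $\bar F_Z(s)>0$, put
\[
P_s=P(\,\cdot\mid Z>s)=P(\,\cdot\mid X>s,\,Y>s).
\]
The first expression shows that under $P_s$ the three comparisons are still independent of $Z$ and still have probabilities $p,q,r$. The second shows that $X$ and $Y$ are still independent, and are distributed like $X$ given $X>s$ and $Y$ given $Y>s$. Hence, for every $t$,
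\begin{align}
P_s(X\le t)&\ \ge\ P_s(Z\le t,\,X\le Y)=(p+r)\,P_s(Z\le t),\label{eq:one}\\
P_s(X\le t)\,P_s(Y\le t)&\ \ge\ P_s(Z\le t,\,X=Y)=r\,P_s(Z\le t).\label{eq:two}
\end{align}

\medskip\noindent{\em The case $r>0$.}
The left side of (\ref{eq:two}) is at most $P_s(Z\le t)^2$, so $P_s(Z\le t)$ is either zero or at least $r$. Since $0<r<1$, there is a least real $c$ with $P_s(Z\le c)\ge r$. Then $c>s$ and $P_s(Z<c)=0$, that is, $X,Y\ge c$ almost surely under $P_s$. Consequently (\ref{eq:one}) and (\ref{eq:two}) are equalities at $t=c$. Dividing the second by the first, and then exchanging the roles of $X$ and $Y$, gives
\[
P_s(Y=c)=\beta:=\frac{r}{p+r},\qquad P_s(X=c)=\alpha:=\frac{r}{q+r}.
\]
These numbers lie in $(0,1)$ and do not depend on $s$. In particular $P_s(Z>c)=(1-\alpha)(1-\beta)>0$, so the step can be repeated from $c$. Starting at $g(0)=-\infty$, let $g(k)$ be the point $c$ obtained from $s=g(k-1)$. Given $X>g(k-1)$, the variable $X$ equals $g(k)$ with probability $\alpha$ and exceeds it with probability $1-\alpha$. Thus $P(X=g(k))=\alpha(1-\alpha)^{k-1}$ for all $k\ge1$. These masses sum to one, so $X\sim\ggeo(\alpha)$. Likewise $Y\sim\ggeo(\beta)$.

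\medskip\noindent{\em The case $r=0$.}
We have $P(X=t)\ge pP(Z=t)$ and $P(Y=t)\ge qP(Z=t)$, while $P(X=t)P(Y=t)\le r=0$. So $Z$ has no atoms. Therefore
\[
g(v)=\min\{t:\bar F_Z(t)\le e^{-v}\},\qquad v>0,
\]
satisfies $\bar F_Z(g(v))=e^{-v}$ and is strictly increasing. Fix $v>0$ and an integer $m\ge1$. With $s=g((k-1)v/m)$ and $t=g(kv/m)$, inequality (\ref{eq:one}) reads $\bar F_X(t)/\bar F_X(s)\le 1-p(1-e^{-v/m})$. Multiplying over $k=1,\ldots,m$ gives
\[
\bar F_X(g(v))\le\bigl(1-p(1-e^{-v/m})\bigr)^m\longrightarrow e^{-pv}\qquad(m\to\infty).
\]
For any real $t$, we have $g(v)\le t$ exactly when $\bar F_Z(t)\le e^{-v}$, and then $\bar F_X(t)\le e^{-pv}$. Taking the infimum over such $v\ge0$, and arguing in the same way for $Y$, we obtain
\begin{equation}\label{eq:power}
\bar F_X(t)\le\bar F_Z(t)^p,\qquad \bar F_Y(t)\le\bar F_Z(t)^q.
\end{equation}
Both are equalities: this is clear if $\bar F_Z(t)=0$, and otherwise it follows from $\bar F_X\bar F_Y=\bar F_Z$ and $p+q=1$. Finally, for $V\sim\exp(p)$,
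\[
P(g(V)>t)=P\bigl(e^{-V}<\bar F_Z(t)\bigr)=\bar F_Z(t)^p=\bar F_X(t).
\]
So $X\sim\gexp(p)$, and likewise $Y\sim\gexp(q)$.
\end{proof}

The argument extends to several variables. Here it is enough to assume that the minimum is independent of each cause separately.

\begin{Theorem}\label{thm:multi}
Let $X_1,\ldots,X_n$ be independent, with minimum $M$. Assume that $\pi_i=P(X_i=M)$ lies in $(0,1)$ for every $i$. The following are equivalent.
\begin{description}
\item{(a)} For every $i$, the event $\{X_i=M\}$ is independent of $M$.
\item{(b)} There is a strictly increasing $g$ such that the $X_i$ are all $g$-exponential or all $g$-geometric.
\item{(c)} The random set $\{i:X_i=M\}$ is independent of $M$.
\end{description}
\end{Theorem}

\begin{proof}[\bf Proof:]
Lack of memory shows, as before, that (b) implies (c), and (c) clearly implies (a). Assume (a). Note that $n\ge2$, and that $\sum_i\pi_i\ge1$ is the expected number of indices attaining the minimum. With $P_s=P(\,\cdot\mid M>s)$ and $z=P_s(M\le t)$, the analogue of (\ref{eq:one}) is
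\begin{equation}\label{eq:multi}
P_s(X_i\le t)\ge\pi_i z,\qquad\text{with equality if }P_s(M<t)=0.
\end{equation}

Suppose first that $\sum_i\pi_i>1$. By independence and (\ref{eq:multi}),
\begin{equation}\label{eq:phi}
1-z\le\prod_i(1-\pi_iz)=1-z\varphi(z),\quad\text{where}\quad
\varphi(z)=\sum_i\pi_i\prod_{j<i}(1-\pi_jz).
\end{equation}
The polynomial $\varphi$ is strictly decreasing on $[0,1]$ and $\varphi(0)>1>\varphi(1)$, so $\varphi(\gamma)=1$ for a unique $\gamma\in(0,1)$. By (\ref{eq:phi}), either $z=0$ or $z\ge\gamma$. The least $c$ with $P_s(M\le c)\ge\gamma$ therefore satisfies $P_s(M<c)=0$. At $t=c$ there is equality in (\ref{eq:multi}) and (\ref{eq:phi}), whence $P_s(M=c)=\gamma$ and $P_s(X_i=c)=\pi_i\gamma$. Iterating as in Theorem~\ref{thm:main} gives $X_i\sim\ggeo(\pi_i\gamma)$ with a common $g$.

Suppose now that $\sum_i\pi_i=1$, so that almost surely just one index attains the minimum. Since $P(X_i=t)\ge\pi_iP(M=t)$, an atom of $M$ at $t$ would give $P(X_1=\cdots=X_n=t)>0$. Thus $M$ has no atoms. Define $g$ from $\bar F_M$ as before. The derivation of (\ref{eq:power}), with (\ref{eq:multi}) in place of (\ref{eq:one}), yields $\bar F_{X_i}\le\bar F_M^{\pi_i}$ for every $i$. As $\prod_i\bar F_{X_i}=\bar F_M$, these are equalities, and $X_i\sim\gexp(\pi_i)$.
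\end{proof}

\section{Some discussion}\label{discussion}

\begin{Remark}\rm
The choices of $g$ above are those of \cite{k24}, and the computation of $\alpha$ and $\beta$ is a version of the computation made there at an atom. Multiplying conditional survival probabilities along a partition is the classical product-limit device \cite{km58,gj90}.

The simplification comes from the two inequalities. Inequality (\ref{eq:two}) always supplies a next atom, with no mass before it. Hence there is no need to count atoms on half-lines, to examine the right endpoint of the support, or to construct a continuous part and show that it vanishes. Inequality (\ref{eq:one}) replaces the integral formula for the cumulative hazard function. No matching estimate in the other direction is needed, because $\bar F_X\bar F_Y=\bar F_Z$ provides it. In particular, the continuous case of \cite{s65} is reproved along the way.
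\end{Remark}

\begin{Remark}\rm
Let $M_i=\min_{j\ne i}X_j$. The multivariate result \cite[Corollary~1]{k24} assumes that $P(X_i<M_i)$ and $P(X_i>M_i)$ are positive, which gives $0<\pi_i<1$. It characterizes independence of $M$ from all three comparisons between $X_i$ and $M_i$, for every $i$. That condition follows from (c) and implies (a), so the result is contained in Theorem~\ref{thm:multi}. It is noted in \cite{k24} that for $n\ge3$ the condition is in general stronger than (a). Theorem~\ref{thm:multi} shows that the two coincide for independent variables with $0<\pi_i<1$ for all $i$.
\end{Remark}

\begin{Remark}\rm
When ties are possible, independence of the time from only one of the two causes does not suffice in Theorem~\ref{thm:main}. Let $X,Y$ be independent and positive integer valued, and write $x_k=P(X=k\mid X\ge k)$ and $y_k=P(Y=k\mid Y\ge k)$. Take $(x_k,y_k)=(1/3,1/2)$ for odd $k$ and $(1/4,1/3)$ for even $k$. Then
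\[
P(X\le Y\mid X\wedge Y=k)=\frac{x_k}{x_k+y_k-x_ky_k}=\frac12
\]
for every $k$, so $X\wedge Y$ is independent of $\{X\le Y\}$. However, $x_k$ is not constant, so $X$ is not $g$-geometric for any strictly increasing $g$.
\end{Remark}

\begin{thebibliography}{9}

\bibitem{a63} Allen, W. R. (1963). A note on conditional probability of failure when hazards are proportional. {\em Oper. Res.} {\bf 11}, 658--659.

\bibitem{a59} Armitage, P. (1959). The comparison of survival curves. {\em J. Roy. Statist. Soc. Ser. A} {\bf 122}, 279--300.

\bibitem{gj90} Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. {\em Ann. Statist.} {\bf 18}, 1501--1555.

\bibitem{km58} Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. {\em J. Amer. Statist. Assoc.} {\bf 53}, 457--481.

\bibitem{k24} Kella, O. (2024). On independence of time and cause. {\em Statist. Probab. Lett.} {\bf 204}, 109944. arXiv:2207.05328.

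\bibitem{kp91} Kochar, S. C. and Proschan, F. (1991). Independence of time and cause of failure in the multiple dependent competing risks model. {\em Statist. Sinica} {\bf 1}, 295--299.

\bibitem{n70} N\'adas, A. (1970). On proportional hazard functions. {\em Technometrics} {\bf 12}, 413--416.

\bibitem{s65} Sethuraman, J. (1965). On a characterization of the three limiting types of the extreme. {\em Sankhy\=a Ser. A} {\bf 27}, 357--364.

\bibitem{va26} Vila, R. and Almeida, F. (2026). Characterizations of independence between order statistics and rank indicators. arXiv:2608.05428.

\end{thebibliography}

\end{document}
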